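\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cind}[3]{#1\ind #2\mid #3}
\newcommand{\rs}[1]{\rho^2_{ac\mid #1}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of the qualitative inequalities for Gaussian squared partial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chaudhuri gave nine sets of conditional independence relations under which the squared partial correlations of two Gaussian variables, given different conditioning sets, are ordered. We give a short proof of all these inequalities. Eight of the nine sets force one submatrix of the covariance matrix to have rank at most one. This fixes the sign of a product of three partial correlations, and the ordering can then be read from the usual recursion formula. Under the ninth set the same formula splits into two monotone factors. No differentiation is needed. We also deduce the comparison rule for trees, its completeness, and the model selection rule for polytrees.
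\end{abstract}

\keywords{Graphical Markov models, inequalities, partial correlation, suppression, tree models.}

\maketitle

\section{Introduction}

The graph of a Markov model shows which variables are conditionally independent. For Gaussian models it can also show which of two conditional associations is the stronger, whatever the parameter values. \citet{CR03} found orderings of this kind on polytrees. \citet{C14} extended them to general Gaussian vectors, with hypotheses stated only through conditional independence. His main result, Theorems 2--4 of that paper, fixes two variables (the \emph{correlates}) and orders their squared partial correlations as the conditioning set (the \emph{conditionate}) changes.

Related comparisons exist for regression coefficients \citep{CT10} and for signed measures of association \citep{O14}; we know these two works through the accounts in \citet{C14} and \citet{P20}. The latter paper factorises partial covariances on singly connected path diagrams. For one-factor models, \citet{BGW16} show that partial correlations are weaker than marginal ones. The only proof we know of Chaudhuri's three theorems in full is the original one.

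That proof treats each set of hypotheses in two stages. The effect of adding a variable to the conditionate is computed first. To compare two added variables, a rational function is then differentiated, and the signs of three expressions in its derivative are determined. In Theorems 3 and 4 both stages are needed for each of eight sets of hypotheses.

In this article these computations are replaced by one observation. If two of three variables are independent, and their covariances with the third variable and with the conditionate are proportional, then the product of the three partial correlations is at most zero. This takes two lines to check. Since the product is symmetric in the three variables, it covers all eight sets of hypotheses at once, and it settles both stages.

The other ingredients are known. The function in Lemma \ref{lem:f} below is a reparametrisation of the function $L$ of \citet{CR03} and \citet{C14}. The product formula \eqref{eq:factor} occurs in \citet{C14} and \citet{BGW16}, and \citet[Lemma 3.1]{CR03} also compare two factors separately. Treating numerator and denominator separately is the method of Chaudhuri's first stage. That a negative product of three correlations makes adjustment strengthen an association is familiar from the study of suppressor variables \citep{Co74,TH91}; see also \citet{BGW16}. Our contribution is to show that all eight sets of hypotheses produce this sign for the same reason, and that nothing else about them is needed.

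Section \ref{sec:main} states the inequalities, and Sections \ref{sec:tree} and \ref{sec:poly} state their consequences for trees and polytrees. The proofs are in Appendix \ref{sec:proofs}. They rely only on the standard formulas for Gaussian conditioning recalled below.

\section{Squared partial correlation inequalities}\label{sec:main}

Let $V$ be a Gaussian vector with positive definite covariance matrix $\Sigma$. We write $a,c,x,\dots$ for its components and $B,S,Z,\dots$ for sets of components, with juxtaposition for union. The covariance of $X$ and $Y$ given $S$ is
\begin{equation}\label{eq:schur}
\Sigma_{XY\mid S}=\Sigma_{XY}-\Sigma_{XS}\Sigma_{SS}^{-1}\Sigma_{SY},
\end{equation}
where the last term is zero if $S=\emptyset$. The relation $\cind{X}{Y}{S}$ holds exactly when $\Sigma_{XY\mid S}=0$. The sets may overlap, a variable in $S$ being constant given $S$. Single conditional covariances and correlations are denoted by $\sigma_{uv\mid S}$ and $\rho_{uv\mid S}$.

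Conditioning in two steps gives $\sigma_{uv\mid Sy}=\sigma_{uv\mid S}-\sigma_{uy\mid S}\sigma_{vy\mid S}/\sigma_{yy\mid S}$ for $y\notin S$. Hence, for $u,v,y\notin S$, not necessarily distinct,
\begin{equation}\label{eq:prod}
\cind{u}{v}{Sy}\quad\Longrightarrow\quad\rho_{uv\mid S}=\rho_{uy\mid S}\,\rho_{vy\mid S},
\end{equation}
and, for distinct $a,c,y\notin S$,
\begin{equation}\label{eq:rec}
\rs{Sy}=\frac{(\rho_{ac\mid S}-\rho_{ay\mid S}\,\rho_{cy\mid S})^2}{(1-\rho^2_{ay\mid S})(1-\rho^2_{cy\mid S})}.
\end{equation}
The mutual information of $a$ and $c$ given $S$ is $-\frac12\log(1-\rs{S})$, so every ordering below is also an ordering of mutual informations.

\subsection{Comparison with a fixed conditionate}
If $\cind{a}{c'}{cZ}$, then \eqref{eq:prod} gives $\rho^2_{ac'\mid Z}=\rs{Z}\,\rho^2_{cc'\mid Z}\le\rs{Z}$. This is the Gaussian data processing inequality, Theorem 1 of \citet{C14}.

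\subsection{Comparison with fixed correlates}
From now on $a$, $c$ and $z$ are distinct, and conditionates contain neither $a$ nor $c$. The set $B$ may be empty, and $z,z'\notin B$. No restriction is placed on the component $x$.

\subsubsection{\bf Conditioning weakens the association}
The case $B=\emptyset$ of the first theorem is Theorem 2 of \citet{C14}.

\begin{theorem}\label{thm:down}
Let $\cind{a}{c}{Bx}$ and $\cind{ac}{z}{Bx}$ for some $x$. Then $\rs{Bz}\le\rs{B}$. If also $\cind{ac}{z'}{Bz}$, then
\[
\rs{Bz}\le\rs{Bz'}\le\rs{B}.
\]
\end{theorem}

\subsubsection{\bf Conditioning strengthens the association}
The second theorem contains Theorems 3 and 4 of \citet{C14}.

\begin{theorem}\label{thm:up}
Let one of the following hold for some $x$:
\begin{enumerate}
\item[(I)] $a\ind c$ and $\cind{ac}{zB}{x}$;
\item[(II)] $a\ind z$ and $\cind{az}{cB}{x}$;
\item[(III)] $a\ind z$, $c\ind az$, and at least one of
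\[
\begin{array}{lll}
\cind{az}{B}{x},\quad&\cind{cz}{B}{x},\quad&\cind{ac}{B}{x},\\
\cind{az}{B}{cx},\quad&\cind{cz}{B}{ax},\quad&\cind{ac}{B}{zx}.
\end{array}
\]
\end{enumerate}
Then $\rs{B}\le\rs{Bz}$. If also $\cind{ac}{z'}{Bz}$, then
\[
\rs{B}\le\rs{Bz'}\le\rs{Bz}.
\]
\end{theorem}

Conditions (I), (II) and (III) are those of Chaudhuri's Theorems 3, 4$(ii)$ and 4$(i)$ respectively. He assumes $\cind{z'}{acB}{z}$, which implies our condition $\cind{ac}{z'}{Bz}$ on conditioning further on $B$. Our condition also allows, for example, $z'=z+b+\varepsilon$ with $b\in B$ and independent noise $\varepsilon$.

\section{Application to tree models}\label{sec:tree}

Let $G$ be a tree with vertex set $V$, and let $\pi_{uv}$ be the path between $u$ and $v$, endpoints included. Say that $S$ \emph{separates} $X$ from $Y$ if it meets every path between them. The distribution is \emph{Markov} to $G$ if $\cind{X}{Y}{S}$ whenever this happens. The \emph{median} of $a$, $c$ and $z$ is the unique vertex common to $\pi_{ac}$, $\pi_{az}$ and $\pi_{cz}$.

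\begin{theorem}\label{thm:tree}
Let $V$ be Markov to a tree. Then $\rs{Z}$ does not increase when $Z$ is enlarged. Consequently, $\cind{ac}{Z_2}{Z_1}$ implies $\rs{Z_1}\le\rs{Z_2}$.
\end{theorem}

The second assertion is Theorem 7 of \citet{C14}. Deriving it from the first avoids matching the vertices of $Z_2$ with those of $Z_1$. It also makes no difference whether the independence comes from separation or from special parameter values.

\begin{theorem}\label{thm:complete}
On a tree $G$, let $Z_1$ be disjoint from $\pi_{ac}$ and fail to separate $Z_2$ from $\{a,c\}$. Then $\rs{Z_1}>\rs{Z_2}$ for some Gaussian distribution Markov to $G$.
\end{theorem}

Applied to both orders of $Z_1$ and $Z_2$, this gives Chaudhuri's completeness result, his Theorem 8.

\section{Application to polytree models}\label{sec:poly}

A polytree is a tree whose edges have been directed. Paths and medians refer to the underlying tree. An interior vertex of a path is a \emph{collider} on it if both adjacent edges of the path point to that vertex. In a Gaussian polytree model, d-separation implies conditional independence. We need two instances of this: $u\ind v$ if $\pi_{uv}$ has a collider, and $\cind{u}{v}{S}$ if $S$ contains a vertex of $\pi_{uv}$ that is not a collider on it. The following model selection rule is Theorem 9 of \citet{C14}.

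\begin{theorem}\label{thm:poly}
In a Gaussian polytree model, let $c$ be an interior vertex of a directed path from $a$ to $b$, and let $\rs{bz}\ne\rs{b}$. If $a\ind z$ and $c\not\ind z$, then $\rs{bz}>\rs{b}$. Otherwise $\rs{bz}<\rs{b}$.
\end{theorem}

\section{Discussion}

The proof of Theorem \ref{thm:up} uses $x$ only to obtain condition \eqref{eq:rank} below, so the conclusion holds whenever that condition does. It asks for one vanishing covariance and for the vanishing of some $2\times2$ minors, the tetrads of factor analysis. It can therefore be checked on the covariance matrix of $aczB$ alone, without finding or observing $x$. The role of a single component $x$ is also visible: separation by two components would in general bound the rank only by two, which is no constraint on a matrix with two rows.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent{\bf Notation.} Put $r=\rho_{ac\mid B}$, $p=\rho_{az\mid B}$ and $q=\rho_{cz\mid B}$. Since $\Sigma$ is positive definite, $p^2<1$ and $q^2<1$. Define
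\begin{equation}\label{eq:f}
f(t)=\frac{(r-tpq)^2}{(1-tp^2)(1-tq^2)},\qquad 0\le t\le1.
\end{equation}

\begin{lem}\label{lem:f}
We have $\rs{B}=f(0)$ and $\rs{Bz}=f(1)$. If $\cind{ac}{z'}{Bz}$, then $\rs{Bz'}=f(\rho^2_{zz'\mid B})$.
\end{lem}

\begin{proof}
The value at $0$ is clear, and the value at $1$ is \eqref{eq:rec}. By \eqref{eq:prod}, $\rho_{az'\mid B}=p\,\rho_{zz'\mid B}$ and $\rho_{cz'\mid B}=q\,\rho_{zz'\mid B}$. Substitute these in \eqref{eq:rec} with $S=B$ and $y=z'$.
\end{proof}

It thus suffices to show that $f$ is non-increasing in Theorem \ref{thm:down} and non-decreasing in Theorem \ref{thm:up}.

\begin{proof}[\bf Proof of Theorem \ref{thm:down}]
If $x\in B$, then $r=p=q=0$ and $f=0$. Otherwise let $\alpha$, $\gamma$, $\zeta$ be the correlations of $a$, $c$, $z$ with $x$ given $B$. By \eqref{eq:prod}, $r=\alpha\gamma$, $p=\alpha\zeta$ and $q=\gamma\zeta$. So $pq=r\zeta^2$ and
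\begin{equation}\label{eq:factor}
f(t)=r^2\cdot\frac{1-t\zeta^2}{1-tp^2}\cdot\frac{1-t\zeta^2}{1-tq^2}.
\end{equation}
The first fraction equals $1-(\zeta^2-p^2)\,t/(1-tp^2)$. As $p^2\le\zeta^2\le1$, it is non-negative and non-increasing on $[0,1]$. The same holds for the second fraction, and hence for $f$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:up}]
We first show that $a,c,z$ can be named $u,v,w$, in some order, so that
\begin{equation}\label{eq:rank}
\sigma_{uv}=0\qquad\text{and}\qquad
\rank\begin{pmatrix}\sigma_{uw}&\Sigma_{uB}\\ \sigma_{vw}&\Sigma_{vB}\end{pmatrix}\le1.
\end{equation}
Let $U=\{u,v\}$ be the pair on the left of the assumed relation that involves $x$. In every case $u\ind v$. By \eqref{eq:schur}, a relation $\cind{U}{Y}{S}$ puts the columns of $\Sigma_{UY}$ in the column space of $\Sigma_{US}$. Under (I) and (II), $Y=wB$ and $S=x$. Under (III), $Y=B$, the set $S$ is $x$ or $wx$, and the column $\Sigma_{Uw}$ is zero. Either way, every column of the matrix in \eqref{eq:rank} is a multiple of $\Sigma_{Ux}$, as required.

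Exchanging $u$ and $v$ if necessary, the second row of that matrix is $\lambda$ times the first for some real $\lambda$. Put $Q=\Sigma_{uB}\Sigma_{BB}^{-1}\Sigma_{Bu}\ge0$. Then \eqref{eq:schur} gives $\sigma_{uv\mid B}=-\lambda Q$ and $\sigma_{vw\mid B}=\lambda\sigma_{uw\mid B}$, so
\[
\sigma_{uv\mid B}\;\sigma_{uw\mid B}\;\sigma_{vw\mid B}=-\lambda^2\,Q\,\sigma_{uw\mid B}^2\le0.
\]
The left side is symmetric in $u,v,w$ and is a positive multiple of $rpq$. Hence $rpq\le0$, and the numerator in \eqref{eq:f} equals $(|r|+t|pq|)^2$, which is non-decreasing in $t$. The denominator is positive and non-increasing. So $f$ is non-decreasing.
\end{proof}

This completes the proof of the main result. We turn to the applications.

\begin{proof}[\bf Proof of Theorem \ref{thm:tree}]
Given $B$ and $z$, let $x$ be the median of $a$, $c$ and $z$. Then $Bx$ separates these three vertices pairwise, and Theorem \ref{thm:down} gives $\rs{Bz}\le\rs{B}$. Adding one vertex at a time proves the first assertion. If $\cind{ac}{Z_2}{Z_1}$, then $\rs{Z_1}=\rs{Z_1Z_2}\le\rs{Z_2}$.
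\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:complete}]
Some $z\in Z_2$ is joined to $a$ or $c$ by a path avoiding $Z_1$. The union of this path with $\pi_{ac}$ is a subtree $T$ disjoint from $Z_1$. Root $T$ at $a$. Let $a$ and the vertices outside $T$ be independent standard normal variables. Let every other vertex be half its parent plus an independent $N(0,3/4)$ error. This distribution is non-singular and Markov to $G$, and vertices of $T$ at distance $d$ have correlation $2^{-d}$.

Use \eqref{eq:factor} with $B=\emptyset$ and with $x$ the median of $a$, $c$ and $z$. Here $r\ne0$ and $\zeta\ne0$. Since $x$ cannot equal both $a$ and $c$, at least one of $p^2$, $q^2$ is less than $\zeta^2$. So $f(1)<f(0)$. By Theorem \ref{thm:tree} and the independence of $Z_1$ from $T$,
\[
\rs{Z_2}\le\rs{z}<\rho^2_{ac}=\rs{Z_1}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:poly}]
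Neither $z\ind acb$ nor $a\ind cbz$ holds, since each would give $\rs{bz}=\rs{b}$. Let $x$ be the median of $a$, $c$ and $z$.

Suppose that $x$ is a collider on $\pi_{az}$, so that $a\ind z$. Every path from $\{a,z\}$ to $\{c,b\}$ reaches $x$ and from there on follows the directed path. Hence $\cind{az}{cb}{x}$ and $\cind{z}{b}{c}$. Theorem \ref{thm:up}(II) gives $\rs{bz}>\rs{b}$. Moreover $c\not\ind z$, for otherwise \eqref{eq:prod} would give $b\ind z$ and thus $z\ind acb$.

Suppose that $x$ is not a collider on $\pi_{az}$. It is not a collider on $\pi_{ac}$, $\pi_{ab}$ or $\pi_{cz}$ either, since on each of them it is an endpoint or has an outgoing edge. So Theorem \ref{thm:down} applies with $B=\{b\}$ and gives $\rs{bz}<\rs{b}$. It remains to show that in this case $a\ind z$ implies $c\ind z$. We have $\cind{a}{cbz}{x}$ and $\cind{c}{z}{x}$. By \eqref{eq:prod}, $\rho_{ax}\ne0$, for otherwise $a\ind cbz$. Thus $\rho_{az}=\rho_{ax}\rho_{zx}=0$ forces $\rho_{zx}=0$, and then $\rho_{cz}=\rho_{cx}\rho_{zx}=0$.
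\end{proof}

\end{document}
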